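\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks

\title{On root-$k$ consistency of moment estimators for a linear process with slowly decaying coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On root-$k$ consistency of moment estimators}
\institute{}
\maketitle

\begin{abstract}
In 2007 Zhang proposed to fit the Generalized Pareto distribution by solving two moment equations. Applied to the $k$ largest values of a linear process with extreme value index $\gamma>0$, his estimators are consistent, but they lose the rate $\sqrt k$ when the coefficients $c_j$ decay slowly. We ask when other moment equations restore this rate. For moderately growing $k$ we show that this is possible if and only if the Dirichlet series $\sum_j|c_j|^{z/\gamma}$ continues to $\re z>1/2$ as a quotient of two bounded analytic functions. Otherwise no smooth functional of the upper order statistics has this rate. We also find the optimal asymptotic variance. For $c_j=(j+1)^{-\beta}$ it is a product over zeros of the zeta function, and it agrees for all $\beta$ with the variance of maximum likelihood on the unobserved innovations if and only if the Riemann hypothesis holds.
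\keywords{Generalized Pareto distribution \and Linear processes \and Likelihood moment estimators \and Long memory \and Dirichlet series}
\subclass{60G70 \and 62G32 \and 62M10 \and 11M26}
\end{abstract}

\section{Introduction}

Suppose that the tail of a distribution is regularly varying with index $-1/\gamma$, where $\gamma>0$. By the theorem of Pickands (1975, \cite{Pickands}), its high excesses are close in law to a Generalized Pareto distribution (GPD), with survival function $(1+\gamma x/\sigma)^{-1/\gamma}$. The two parameters are estimated from the $k$ largest of $n$ observations. For independent data the errors are of order $k^{-1/2}$, both for maximum likelihood (Smith, 1987, \cite{Smith}) and for the likelihood moment estimators (LMEs) of Zhang (2007, \cite{Zhang}).

A standard model for dependent data is the linear process $X_t=\sum_{j\ge0}c_jZ_{t-j}$. Martig \& H\"usler (2015, \cite{MH1}) showed that the LMEs remain consistent for it under a weak summability condition. They later proved asymptotic normality for geometrically decaying coefficients (2016, \cite{MH2}). Their asymptotic variance contains the sum
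\begin{equation}
\sum_{i,j\ge0}\big(|c_i|\wedge|c_j|\big)^{1/\gamma},\label{double}
\end{equation}
as do the variances found by Resnick \& St\u{a}ric\u{a} (1997, \cite{RS}) and Drees (2003, \cite{Drees03}) for other estimators. Consistency does not require (\ref{double}) to be finite. If $|c_j|$ behaves like $j^{-\beta}$ with $\gamma<\beta<2\gamma$, the sum diverges. The largest innovation alone then produces about $k^{\gamma/\beta}$ of the $k$ excesses, which is far more than $\sqrt k$.

Limit theorems for given statistics are known for such coefficients; see Surgailis (2002, \cite{Surgailis}) for the empirical process and Scheffel, Oesting \& Stupfler (2026, \cite{SOS}) for tail dependence estimators. One may also decluster the series or pass to residuals, with drawbacks discussed by Drees (2008, \cite{Drees08}). We have not found the following question in the literature. \emph{For which linear processes can Zhang's two equations be replaced by two others, in the same excesses, whose solution is $\sqrt k$-consistent, and how small can its variance be?}

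The answer depends on the analytic continuation of $D(z)=\sum_j|c_j|^{z/\gamma}$. The rate can be restored exactly when $D$ is of bounded type in $\re z>1/2$. Poles of the continuation cost nothing, whereas every zero $\rho$ multiplies the optimal variance by $|\rho/(1-\rho)|^2$. For coefficients $j^{-\beta}$ and for fractionally integrated noise, two explicit equations suffice. For $j^{-\beta}(\log j)^\kappa$ with $\kappa\ne0$ and $\beta<2\gamma$, no smooth estimator has the rate $\sqrt k$.

Several ideas are borrowed. The Poisson description of the extremes is due to Davis \& Resnick \cite{DR}, and the treatment of estimators as differentiable tail functionals to Drees \cite{Drees98}. That a side condition on a test function can remove the leading long memory term is familiar from Ho \& Hsing \cite{HoHsing}. The minimization by outer functions is the classical method of Szeg\H{o}. For pure powers it becomes a variant of the closure problem of Nyman and Beurling \cite{Beurling}, where similar products over zeros occur \cite{BSY,Burnol}.

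Section 2 introduces the model and the estimators. Section 3 proves the criterion and the variance bound (Theorem 1) and applies them to the examples. Section 4 describes the limits of the result.

\section{Fitting a Generalized Pareto distribution by general moment equations}

We observe $X_1,\dots,X_n$, where
\begin{equation}
X_t=\sum_{j=0}^\infty c_jZ_{t-j},\qquad \max_j|c_j|=1,\tag{A.1}
\end{equation}
and the $Z_t$ are independent copies of a variable $Z$ with
\begin{equation}
\Prob(|Z|>x)=x^{-1/\gamma}L(x),\qquad L\text{ slowly varying}.\tag{A.2}
\end{equation}
With $c_l^*:=\sup_{j\ge l}|c_j|$, we assume that for some $\delta\in(0,2]$ with $\delta<1/\gamma$,
\begin{equation}
\sum_{l=0}^\infty(c_l^*)^\delta<\infty,\qquad\text{and}\quad\E Z=0\ \text{ if }\delta>1.\tag{A.3}
\end{equation}
The series in (A.1) then converges almost surely. For $\delta<1$ and monotone $|c_j|$, (A.3) is the summability condition of \cite{MH1}. Values $\delta>1$ admit processes with $\sum|c_j|=\infty$.

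Let $b(t)$ be the $(1-1/t)$-quantile of $|Z|$. The sequence $k=k(n)$ satisfies $k\to\infty$, $k/n\to0$ and, for every $K>1$,
\begin{equation}
\sqrt k\sup_{1/(2k)\le x\le K}\Big|\log\frac{b(nx)}{x^\gamma b(n)}\Big|\to0,\qquad
k\Prob\Big(|Z|>\frac{b(n/k)}{\sqrt k}\Big)\to0.\tag{A.4}
\end{equation}
By a diagonal argument, (A.4) holds whenever $k$ grows slowly enough. If $L(x)=C(1+O(x^{-\lambda/\gamma}))$ with $\lambda>0$, it holds for $k=o(n^{2\lambda/(2\lambda+1)}\wedge n^{2\gamma/(4\gamma+1)})$. We call (A.1)--(A.4) the \textbf{Standing Assumptions}.

Let $1=a_1\ge a_2\ge\dots$ be the nonzero numbers $|c_j|^{1/\gamma}$, listed with multiplicity, and put
\[
D(z):=\sum_ja_j^z,\qquad m:=D(1),\qquad\nu(y):=\#\{j:a_j\ge y\}.
\]
The series converges for $\re z\ge\delta\gamma$, and $\delta\gamma<1$. Functions on $(0,1]$ are extended by zero to $(1,\infty)$, and $\hat f(z):=\int_0^1f(x)x^{z-1}dx$ is the Mellin transform. By the Paley--Wiener theorem, $f\mapsto\hat f$ is an isometry from $L^2(0,1)$ onto the Hardy space $H^2$ of $\HH:=\{\re z>1/2\}$. Both norms are written $\|\cdot\|$. For integrable $f$ we set
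\begin{equation}
Af(y):=\sum_jf(y/a_j),\qquad\text{so that}\qquad\widehat{Af}=D\hat f\quad\text{on }\re z\ge1.\label{A}
\end{equation}

Write $Y_i:=|X|_{n,n-i}-|X|_{n,n-k}$ for the excesses over the $(k+1)$th largest absolute observation. If the GPD with parameters $(\xi,\sigma)$ fits, the numbers $(1+\xi Y_i/\sigma)^{-1/\xi}$ look like a uniform sample. We therefore solve
\begin{equation}
\frac1k\sum_{i=0}^{k-1}f_l\big((1+\xi Y_i/\sigma)^{-1/\xi},\,\xi\big)=0,\qquad l=1,2.\label{eqs}
\end{equation}

\begin{definition}
A \emph{moment function} is a real $C^1$ function $f(x,\xi)$, defined for $x\in(0,1]$ and $\xi$ near $\gamma$, such that
\[
\int_0^1f(x,\xi)\,dx=0,\qquad|x\,\partial_xf|+|\partial_\xi f|\le Cx^{-1/2},\qquad f(\cdot,\gamma)\in L^2(0,1).
\]
We abbreviate $f(\cdot,\gamma)$ to $f$. A pair of moment functions is \emph{regular} if the vectors $(\hat f_l(1+\gamma),\hat f_l{}'(1))$, $l=1,2$, are linearly independent.
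\end{definition}

Put $\theta:=\xi|X|_{n,n-k}/\sigma$. The \emph{moment estimator} $\hat\gamma$ of a regular pair is the $\xi$-coordinate of the root of (\ref{eqs}) with $(\theta,\xi)$ in a small fixed ball around $(1,\gamma)$. The proof of Lemma 4 shows that, with probability tending to one, this root exists, is unique and approaches $(1,\gamma)$. It can thus be selected as the root nearest to $(1,\tilde\gamma)$, for any consistent estimator $\tilde\gamma$.

Zhang's equations are given by $f_1=1+\log x$ and $f_2=x^{-r}-1/(1-r)$, with $r<1/2$ and $r\ne0$. Taking $r=-\xi$ gives the likelihood equations.

The negative results will hold for a larger class. Let $\mathcal Q$ be the set of nonincreasing functions $(0,1]\to(0,\infty)$. We consider estimators $T(Q_n^X)$, where $Q_n^X(s):=|X|_{n,n-\lfloor ks\rfloor}$. A sequence $(Q_k)$ in $\mathcal Q$ is called \emph{tame} if $Q_k(s)\to s^{-\gamma}$ for each $s$ and $\sup_{k,s}s^\gamma Q_k(s)<\infty$.

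\begin{definition}
A measurable, scale invariant functional $T$ on $\mathcal Q$ is \emph{smooth} if it has the following properties.
\begin{enumerate}
\item[(i)] $T(u+\sigma s^{-\xi})=\xi$ for all $(u,\sigma,\xi)$ near $(0,1,\gamma)$.
\item[(ii)] There is a signed measure $\mu$ on $(0,1]$ with $\int(1+|\log s|)\,d|\mu|<\infty$ such that
\[
T(Q_k')-T(Q_k)=\int\log(Q_k'/Q_k)\,d\mu+o(\varepsilon_k)
\]
whenever $(Q_k)$ is tame, $Q_k'\in\mathcal Q$, $\varepsilon_k\to0$ and $|\log(Q_k'/Q_k)(s)|\le\varepsilon_k(1+|\log s|)$ for all $s$.
\item[(iii)] The \emph{influence function} $f(x):=\gamma\int_{[x,1]}s^{-1}\mu(ds)$ lies in $L^2(0,1)$.
\end{enumerate}
\end{definition}

Property (i) is Fisher consistency for the GPD, and (ii) is a form of continuous differentiability. Property (iii) is necessary for $\sqrt k$-consistency with independent data, as Lemma 3 will show. Pickands' estimator is smooth, and so is every moment estimator (Lemma 4).

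Apply (ii) with $Q_k=s^{-\gamma}$, varying $\sigma$, $u$ and $\xi$ in (i) in turn. This gives $\int d\mu=\int s^\gamma d\mu=0$ and $\int\log s\,d\mu=-1$. Since $\hat f(z)=\gamma z^{-1}\int s^{z-1}d\mu$ for $\re z\ge1$, every influence function satisfies
\begin{equation}
\hat f(1)=0,\qquad\hat f(1+\gamma)=0,\qquad\hat f{}'(1)=-\gamma.\label{constraints}
\end{equation}
A regular pair has exactly one linear combination with these properties. For Zhang's pair it is given by
\begin{equation}
\hat f(z)=\frac{(1-r)(z-1)(z-1-\gamma)}{z^2(z-r)}.\label{zhang}
\end{equation}

\section{Root-$k$ consistency}

We first replace the sample by a Poisson model. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit Poisson process $\Pi$. Let $S_1\le S_2\le\dots$ be the ordered points $\Gamma_i/a_j$, with counting function $N(x)=\sum_j\Pi(a_jx)$. As $\sup_x\Pi(x)/x<\infty$ almost surely, dominated convergence gives $N(x)/x\to m$, and hence
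\begin{equation}
mS_p/p\to1\qquad\text{almost surely}.\label{slln}
\end{equation}
From now on $U_k(s):=mS_{\lfloor ks\rfloor+1}/k$ and, unless stated otherwise, $Q_k:=U_k^{-\gamma}$. By (\ref{slln}), $(Q_k)$ is almost surely tame. We can therefore apply Definition 2(ii) pathwise, with $\varepsilon_k=K/\sqrt k$ and $K$ large. For smooth $T$ and random $Q_k'\in\mathcal Q$ with $\sup_s|\log(Q_k'/Q_k)|=O_P(k^{-1/2})$, this yields
\begin{equation}
T(Q_k')-T(Q_k)=\int\log(Q_k'/Q_k)\,d\mu+o_P(k^{-1/2}).\label{delta}
\end{equation}
The points $y_i:=m\Gamma_i/k$ have intensity $k/m$. We write
\[
\GG_k(g):=\frac1{\sqrt k}\Big(\sum_ig(y_i)-\frac km\int_0^\infty g(y)\,dy\Big).
\]
If $g$ is square integrable with bounded support, then $\GG_k(g)$ is a centred compound Poisson variable with variance $m^{-1}\int g^2$, and it is asymptotically normal.

\begin{lemma}
Under the Standing Assumptions, the samples can be constructed on one space with $\Pi$ so that, for constants $B_n>0$,
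\[
\sup_{0<s\le1}\big|\log\big(B_nQ_n^X(s)/Q_k(s)\big)\big|=o_P(k^{-1/2}).
\]
In particular $T(Q_n^X)=T(Q_k)+o_P(k^{-1/2})$ for every smooth $T$.
\end{lemma}

\begin{proof}
Put $\bar G(x):=\Prob(|Z|>x)$. We use Potter's bounds and Karamata's theorem (\cite{BGT}, Section 1.5). The former give
\begin{equation}
\sum_l\Prob(c_l^*|Z|>x)=O(\bar G(x)),\qquad x\to\infty.\label{potter}
\end{equation}
We claim that, uniformly over all sequences with $|c_j'|\le|c_j|$,
\begin{equation}
\Prob\Big(\sup_J\Big|\sum_{j\le J}c_j'Z_j\Big|>x\Big)=O(\bar G(x)).\label{maximal}
\end{equation}
By (\ref{potter}) we may replace $c_j'Z_j$ by $R_j:=c_j'Z_j\mathbf 1\{|c_j'Z_j|\le x\}$. From (A.3) and $\E|Z|^\delta<\infty$ we get $\sum|\E R_j|=O(x^{1-\delta})$ and $\sum\E R_j^2=O(x^{2-\delta})$. For $p>1/\gamma$, Karamata's theorem and (\ref{potter}) give $\sum\E|R_j|^p=O(x^p\bar G(x))$. The inequalities of Doob and Rosenthal now bound the probability by $O(\bar G(x)+x^{-\delta p/2})$. A large $p$ proves (\ref{maximal}).

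Represent the $i$th largest of $|Z_1|,\dots,|Z_n|$ as $b(\Gamma_{n+1}/\Gamma_i)$, and draw the whole sequence $(Z_t)$ from its conditional law given these values. Since $\Gamma_{n+1}/n=1+O_P(n^{-1/2})$, the first part of (A.4) gives
\[
b(\Gamma_{n+1}/\Gamma_i)=b(n)\Gamma_i^{-\gamma}\big(1+o_P(k^{-1/2})\big)\qquad\text{uniformly in }i\le k+1.
\]
Let $M_1\ge M_2\ge\dots$ be the ordered numbers $|c_jZ_t|$, $j\ge0$, $1\le t\le n$. Because $a_1=1$, only the indices $i\le k+1$ are needed to form $M_1,\dots,M_{k+1}$ and $S_1,\dots,S_{k+1}$. Hence
\begin{equation}
M_p=b(n)S_p^{-\gamma}\big(1+o_P(k^{-1/2})\big)\qquad\text{uniformly in }p\le k+1.\label{MS}
\end{equation}
Put $u:=b(n/k)/8$. As $M_{k+1}\ge b(\Gamma_{n+1}/\Gamma_{k+1})$, we have $\Prob(M_{k+1}>4u)\to1$. Moreover $\bar G(u)=O(k/n)$, and the second part of (A.4) implies $k^2/n\to0$ and $u/\sqrt k\to\infty$.

Call a pair $(t,j)$ \emph{large} if $|c_jZ_{t-j}|>u$, and fix $\varepsilon>0$. Each of the following events has probability tending to zero.
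\begin{enumerate}
\item[1.] For some large pair, exactly one of $t$ and $t-j$ lies in $[1,n]$. The probability is at most $2\sum_{l\ge1}\Prob(c_l^*|Z|>u)=O(k/n)$.
\item[2.] Some $t\in[1,n]$ belongs to two large pairs. The probability is $O(k^2/n)$ by (\ref{potter}).
\item[3.] Some large pair with $t\in[1,n]$ has $|X_t-c_jZ_{t-j}|>\varepsilon u/\sqrt k$. By independence, (\ref{potter}) and (\ref{maximal}), the probability is $O(k\bar G(\varepsilon u/\sqrt k))$, which tends to zero by (A.4).
\item[4.] Some $t\in[1,n]$ belongs to no large pair and has $|X_t|>3u$. When the modulus of the partial sums of $X_t$ first exceeds $u$, it is at most $2u$, so the independent remainder exceeds $u$ in modulus. By (\ref{maximal}) the probability is $O(n\bar G(u)^2)=O(k^2/n)$.
\end{enumerate}
Outside these events, the numbers $M_p>u$ correspond to distinct observations $|X_t|$, with relative error at most $\varepsilon/\sqrt k$. All other $|X_t|$ are at most $3u$. If also $M_{k+1}>4u$, then $\big||X|_{n,n-i}/M_{i+1}-1\big|\le\varepsilon/\sqrt k$ for all $i\le k$. Together with (\ref{MS}) this proves the first assertion. The second follows from (\ref{delta}) and scale invariance.\qed
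\end{proof}

The process $\sqrt k(U_k(s)-s)$ need not be tight. The next lemma shows that its increments over short intervals are nevertheless under control.

\begin{lemma}
Under the Standing Assumptions, for every $K>0$:
\begin{enumerate}
\item[(a)] $\sup_{0\le s\le2}\big(U_k(s+K/\sqrt k)-U_k(s)\big)=O_P(k^{-1/2})$;
\item[(b)] for each $s\in(0,1]$, $\ \sup_{|d|\le K}\big|\sqrt k\big(U_k(s+d/\sqrt k)-U_k(s)\big)-d\big|\overset P\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $j$ the \emph{type} of the point $\Gamma_i/a_j$. Almost surely, ties occur only between points with the same $i$, and we rank these by type. If a point $g$ is added to $\Pi$, then $g/a_j$ almost surely has rank $N(g/a_j)+j$. With $S_0:=0$, the Mecke formula (\cite{LP}, Theorem 4.1) gives for $p\ge j$
\begin{align*}
\Prob(\text{the point of rank $p$ has type }j)&=\int_0^\infty\Prob\big(N(g/a_j)=p-j\big)\,dg\\
&=a_j\E(S_{p-j+1}-S_{p-j}).
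\end{align*}
For $p<j$ the probability is zero. Since all $a_j\le1$, each $S_q$ is a stopping time for $\Pi$. Since $a_1=1$, the first point of $\Pi$ after $S_q$ is at least $S_{q+1}$. Thus $\E(S_{q+1}-S_q)\le1$, and
\begin{equation}
\Prob(\text{the point of rank $p$ has type }j)\le a_j\qquad\text{for all }p,j.\label{type}
\end{equation}

Fix $J$ and put $m_J:=\sum_{j\le J}a_j$. Let $N_J(p,p')$ count the points of type at most $J$ with rank in $(p,p']$. It differs by at most $J$ from $\sum_{j\le J}(\Pi(a_jS_{p'})-\Pi(a_jS_p))$. Consider ranks $p<p'\le3k$ with $p'-p\le K\sqrt k+1$. By (\ref{slln}), $S_{p'}-S_p=o(k)$ uniformly. Donsker's theorem for $\Pi$ therefore gives, uniformly in these ranks,
\begin{equation}
N_J(p,p')=m_J(S_{p'}-S_p)+o_P(\sqrt k).\label{local}
\end{equation}
As $N_1(p,p')\le p'-p$, this proves (a).

For (b), consider the ranks within $K\sqrt k+1$ of $\lfloor ks\rfloor+1$. By (\ref{type}), the expected number of them with type above $J$ is at most $(2K\sqrt k+3)(m-m_J)$. This random number bounds $p'-p-N_J(p,p')$ for all $p<p'$ in that range. Insert this in (\ref{local}), use Markov's inequality, and let first $k$ and then $J$ tend to infinity.\qed
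\end{proof}

We can now bound the concentration of any smooth estimator. The proof conditions on the largest innovations, so that their effect never has to be computed.

\begin{lemma}
Let the Standing Assumptions hold, and let $T$ be smooth with influence function $f$. Put $V(f):=m^{-1}\int_0^1(Af)^2\in(0,\infty]$. Then for every $x>0$,
\[
\limsup_{n\to\infty}\Prob\big(\sqrt k\,|T(Q_n^X)-\gamma|\le x\big)\le\Prob\big(|\mathcal N(0,V(f))|\le x\big),
\]
where the right side is zero if $V(f)=\infty$. Definition 2(iii) is not needed for this.
\end{lemma}

\begin{proof}
Let $h:=Af$. By (\ref{A}) and (\ref{constraints}), $h\ne0$. Fix $\varepsilon\in(0,1)$ with $V_\varepsilon:=m^{-1}\int_\varepsilon^1h^2>0$; note that $h$ is bounded on $[\varepsilon,1]$.

We have $U_k(s)=\inf\{v:N_k(v)>s\}$, where $N_k(v):=k^{-1}\sum_i\nu(y_i/v)$. Define $U_k'$ in the same way from the nondecreasing function
\[
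N_k'(v):=\frac1k\sum_{y_i\le\varepsilon}\nu(y_i/v)+\frac1m\int_\varepsilon^\infty\nu(y/v)\,dy,
\]
and put $Q_k':=(U_k')^{-\gamma}$. Then
\[
\sqrt k\big(N_k(v)-N_k'(v)\big)=\Delta_k(v):=\sum_j\GG_k\big(\mathbf 1_{(\varepsilon,a_jv]}\big).
\]
On $[0,2]$ this sum has a fixed finite number of nonzero terms, so $\Delta_k$ converges weakly to a continuous process. It vanishes on $[0,\varepsilon]$. Hence $U_k'=U_k$ on $(0,\varepsilon/2]$ for large $k$.

Suppose that $d_1\le\Delta_k\le d_2$ on an open interval containing both points $U_k(s+d_i/\sqrt k)$. By the definition of the inverses,
\[
U_k(s+d_1/\sqrt k)\le U_k'(s)\le U_k(s+d_2/\sqrt k).
\]
Taking $d_2=-d_1=\sup_{[0,2]}|\Delta_k|$ and using Lemma 2(a), we obtain $\sup_s|\log(Q_k/Q_k')|=O_P(k^{-1/2})$. Taking $d_{1,2}=\Delta_k(s)\mp\eta$ with $\eta>0$ small and using Lemma 2(b), we obtain for each $s$
\[
\sqrt k\log(Q_k/Q_k')(s)-\gamma\Delta_k(s)/s\overset P\to0.
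\]
The supremum of this difference is $O_P(1)$, and $|\mu|$ is finite. By Fubini's theorem and bounded convergence, its $\mu$-integral is $o_P(1)$. Furthermore $\gamma\int\nu(y/s)s^{-1}\mu(ds)=h(y)$. So (\ref{delta}) and Lemma 1 give
\[
\sqrt k\big(T(Q_n^X)-\gamma\big)=\sqrt k\big(T(Q_k')-\gamma\big)+\GG_k\big(h\mathbf 1_{(\varepsilon,1]}\big)+o_P(1).
\]
The first term on the right depends only on the points $y_i\le\varepsilon$. It is therefore independent of the second, whose distribution function converges uniformly to that of $\mathcal N(0,V_\varepsilon)$. Among intervals of a given length, the centred one has the largest normal probability. This proves the inequality with $V_\varepsilon$ in place of $V(f)$. Now let $\varepsilon\downarrow0$.\qed
\end{proof}

For the positive result a first order expansion of $T$ is not enough, because even the square of $U_k(s)-s$ can exceed $k^{-1/2}$. Moment equations avoid this difficulty: at the true parameter they are exactly sums over the points of $\Pi$.

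\begin{lemma}
Let the Standing Assumptions hold. Let $(f_1,f_2)$ be a regular pair, and let $f$ be its linear combination satisfying (\ref{constraints}).
\begin{enumerate}
\item[(a)] The moment estimator is smooth, with influence function $f$.
\item[(b)] If $zD(z)\hat f_l(z)$ extends to a function in $H^2$ for $l=1,2$, then
\[
\sqrt k(\hat\gamma-\gamma)\overset d\to\mathcal N\big(0,\,m^{-1}\|D\hat f\|^2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $Q\in\mathcal Q$ put $\ell(s):=\log(Q(s)/Q(1))\ge0$ and
\[
\Psi_l(Q,\theta,\xi):=\int_0^1f_l(e^{-v(s)},\xi)\,ds,\qquad v:=\frac1\xi\log\big(1+\theta(e^\ell-1)\big).
\]
Then (\ref{eqs}) reads $\Psi(Q_n^X,\theta,\xi)=0$. At $Q=s^{-\gamma}$ and $(\theta,\xi)=(1,\gamma)$ we have $v=-\log s$ and $\Psi=0$. The derivatives of $v$ with respect to $\ell$, $\theta$ and $\xi$ are there $1/\gamma$, $(1-s^\gamma)/\gamma$ and $(\log s)/\gamma$. Integration by parts and $\int\partial_\xi f_l=0$ give
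\begin{equation}
(\partial_\theta\Psi_l,\partial_\xi\Psi_l)=\gamma^{-1}\big(-(1+\gamma)\hat f_l(1+\gamma),\ \hat f_l{}'(1)\big).\label{jac}
\end{equation}
This Jacobian is invertible. The combination of its rows that corresponds to $f$ is $(0,-1)$.

(a) Let $Q_k,Q_k',\varepsilon_k$ be any sequences as in Definition 2(ii). Put $w_k:=\log(Q_k'/Q_k)$ and $Q_k^t:=Q_ke^{tw_k}\in\mathcal Q$ for $0\le t\le1$. For $(\theta,\xi)$ in a small ball around $(1,\gamma)$ and large $k$, the function $v$ belonging to $Q_k^t$ satisfies $0\le v\le C+\frac32|\log s|$. Its derivatives in $\ell$ and $\theta$ are bounded, and its derivative in $\xi$ is $-v/\xi$. So the integrand of $\Psi_l$ and its derivatives in $\theta$ and $\xi$ are dominated by $Cs^{-3/4}(1+|\log s|)$. The derivative in $t$ is dominated by $\varepsilon_k$ times this function.

By dominated convergence, $\Psi(Q_k^t,\cdot)$ and its Jacobian converge to those of $\Psi(s^{-\gamma},\cdot)$, uniformly on the ball and in $t$. Choose the ball so small that the limiting Jacobian stays close to (\ref{jac}). By the inverse function theorem, for large $k$ there is exactly one root $(\theta_k^t,\xi_k^t)$ in the ball, and it tends to $(1,\gamma)$ uniformly in $t$. At this root, again uniformly in $t$,
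\[
\partial_t\Psi_l=-\frac1\gamma\int_0^1sf_l'(s)\big(w_k(s)-w_k(1)\big)\,ds+o(\varepsilon_k).
\]
Since $\int_0^1sf'(s)\,ds=f(1)$, implicit differentiation gives
\[
\frac{d\xi_k^t}{dt}=\int w_k\,d\mu+o(\varepsilon_k),\qquad\mu(ds):=\gamma^{-1}\big(f(1)\delta_1(ds)-sf'(s)\,ds\big).
\]
Integrating over $t$ proves (ii). The influence function of this $\mu$ is $f$, which gives (iii). For $Q=u+\sigma s^{-\xi}$ the root is $(1+u/\sigma,\xi)$, which gives (i).

(b) By (a) and Lemma 1 we may work with the Poisson model $Q_k$. Put $h_l:=Af_l$ and write $zD\hat f_l=\hat g_l$ with $g_l\in L^2(0,1)$. Comparing Mellin transforms gives
\begin{equation}
h_l(y)=\int_y^\infty g_l(w)\,\frac{dw}w\label{hg}
\end{equation}
for almost all $y>0$, and then for all $y>0$ because $h_l$ is left-continuous. In particular $h_l(1)=0$, so $f_l(1)=0$. Also $h_l\in L^2(0,1)$ and $\int h_l=0$. With $x_k:=U_k(1)$ we therefore have the exact identity
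\[
\sqrt k\,\Psi_l(Q_k,1,\gamma)=\frac1{\sqrt k}\sum_{p\ge1}f_l(S_p/S_{k+1})=\GG_k\big(h_l(\cdot/x_k)\big).
\]
By (\ref{hg}), $h_l(y/x)-h_l(y)=\int_1^xg_l(y/w)\,dw/w$. Hence, for $\eta<1/2$,
\[
\E\sup_{|x-1|\le\eta}\big|\GG_k(h_l(\cdot/x))-\GG_k(h_l)\big|\le\int_{1-\eta}^{1+\eta}\E\big|\GG_k(g_l(\cdot/w))\big|\,\frac{dw}w\le4\eta\|g_l\|.
\]
As $x_k\to1$, it follows that $\sqrt k\,\Psi_l(Q_k,1,\gamma)=\GG_k(h_l)+o_P(1)$. The root tends to $(1,\gamma)$, and the Jacobians between these two points tend to (\ref{jac}). The mean value theorem now gives $\sqrt k(\hat\gamma-\gamma)=\GG_k(Af)+o_P(1)$.\qed
\end{proof}

We need some facts on factorization (\cite{Garnett}, Chapter II). A meromorphic function on $\HH$ is of \emph{bounded type} if it is a quotient of two bounded analytic functions. Quotients of $H^2$ functions are of bounded type. If $D$ has such a continuation, then
\begin{equation}
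D=\Theta\,O/\Lambda,\label{factor}
\end{equation}
where $\Theta$ and $\Lambda$ are inner functions without a common factor and $O$ is outer. The factors are unique up to unimodular constants. The function $\log|D|$ is integrable on $\re z=1/2$ with respect to the harmonic measure $\omega$ at the point $1$, and every outer function $W$ satisfies $\log|W(1)|=\int\log|W|\,d\omega$.

As $D$ is analytic and positive at $1$ and $1+\gamma$, neither $\Theta$ nor $\Lambda$ vanishes there. We take all three factors positive at $1$. By uniqueness they are then real on the real axis.

\begin{theorem}
Let the Standing Assumptions hold.
\begin{enumerate}
\item[(a)] If $D$ has no continuation of bounded type to $\HH$, then every smooth $T$ satisfies $\sqrt k\,|T(Q_n^X)-\gamma|\overset P\to\infty$.
\item[(b)] If $D$ has such a continuation, put
\[
V^*:=\frac{(1+\gamma)^2\,m}{\Theta(1)^2}.
\]
Then every smooth $T$ satisfies, for all $x>0$,
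\[
\limsup_{n\to\infty}\Prob\big(\sqrt k\,|T(Q_n^X)-\gamma|\le x\big)\le\Prob\big(|\mathcal N(0,V^*)|\le x\big).
\]
For every $\varepsilon>0$ there is a moment estimator with $\sqrt k(\hat\gamma-\gamma)\overset d\to\mathcal N(0,V)$ and $V\le V^*+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f$ be the influence function of a smooth $T$, and suppose that $h:=Af\in L^2(0,1)$. By (\ref{A}), $\hat h/\hat f$ is a continuation of $D$ of bounded type. In case (a) we thus have $V(f)=\infty$, and Lemma 3 applies.

In case (b), Lemma 3 reduces the inequality to $V(f)\ge V^*$, and we may again assume $h\in L^2(0,1)$. We have $\Lambda\hat h=\Theta O\hat f$. Since $\Theta$ and $\Lambda$ are coprime, $\Theta$ divides the inner factor of $\hat h$. By (\ref{constraints}), $\hat h/\Theta$ vanishes at $1$ and $1+\gamma$. Dividing out the two Blaschke factors, we get
\begin{equation}
\hat h(z)=\Theta(z)\,\frac{z-1}z\,\frac{z-1-\gamma}{z+\gamma}\,\hat g(z),\qquad g\in L^2(0,1),\quad\|g\|=\|h\|.\label{hfac}
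\end{equation}
The condition $\hat h{}'(1)=-\gamma m$ means that $\hat g(1)=(1+\gamma)m/\Theta(1)$. Therefore
\begin{equation}
V(f)=V^*\,\|g\|^2/\hat g(1)^2.\label{ratio}
\end{equation}
As $\hat g(1)=\int_0^1g$, the Cauchy--Schwarz inequality gives $V(f)\ge V^*$.

It remains to construct the estimators. For $M\ge1$ let $W_M$ be the outer function with boundary modulus $M\wedge|D|^{-1}$ and $W_M(1)>0$. Then $OW_M$ is outer with boundary modulus $M|D|\wedge1$. Hence $|W_M|\le M$ and $|OW_M|\le1$ on $\HH$, and $(OW_M)(1)\to1$ as $M\to\infty$ by dominated convergence. Define
\[
\hat f_2(z):=\Lambda(z)W_M(z)\,\frac{z-1}{z^2(z+M)^2},\qquad\hat f_1(z):=\frac{z-1-\gamma}{z+\gamma}\,\hat f_2(z).
\]
These functions are $O(|z|^{-3})$ on $\HH$, real on the real axis and zero at $1$. They are thus the transforms of real functions $f_l\in L^2(0,1)$ with integral zero. The inversion formula
\[
f_l(x)=\frac1{2\pi}\int_{-\infty}^\infty\hat f_l(\tfrac12+it)\,x^{-1/2-it}\,dt
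\]
may be differentiated once, and gives $|xf_l'(x)|\le Cx^{-1/2}$. So $f_1$ and $f_2$ are moment functions, constant in $\xi$.

We have $\hat f_1(1+\gamma)=0$, $\hat f_1{}'(1)\ne0$ and $\hat f_2(1+\gamma)\ne0$. The pair is therefore regular, and its influence function $f$ is a multiple of $f_1$. Since $D\Lambda W_M=\Theta OW_M$ is bounded and analytic, $zD\hat f_l\in H^2$. By Lemma 4(b), the estimator is asymptotically normal with variance $V(f)$.

For this $f$, the function $\hat g$ in (\ref{hfac}) is a multiple of $OW_M\,M^2/(z(z+M)^2)$. The latter is bounded in modulus by $1/|z|$, and $\|1/z\|=1$. By (\ref{ratio}),
\[
V(f)\le V^*\,(1+1/M)^4\big/(OW_M)(1)^2,
\]
and the right side tends to $V^*$ as $M\to\infty$.\qed
\end{proof}

The number $(1+\gamma)^2m$ has a simple meaning. About $k/m$ of the $|Z_t|$ exceed the threshold $|X|_{n,n-k}$. If they were observed, maximum likelihood on these excesses would have asymptotic variance $(1+\gamma)^2m/k$ \cite{Smith}. The factor $\Theta(1)^{-2}\ge1$ is the loss against this benchmark.

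If (\ref{double}) is finite, then $\nu\in L^2(0,1)$ and $D=z\hat\nu$ is automatically of bounded type. The following examples show that both cases of the theorem occur when (\ref{double}) diverges. The first includes fractionally integrated noise of non-integer order $d$, with $\beta=1-d$.

\begin{corollary}
Let the Standing Assumptions hold, with $|c_j|=Cj^{-\beta}(1+O(1/j))$ for some $C>0$ and $\beta>\gamma$.
\begin{enumerate}
\item[(a)] If $\beta<2\gamma$, then $\sqrt k\,|\hat\gamma-\gamma|\overset P\to\infty$ for every LME and for maximum likelihood.
\item[(b)] Put $e_p:=(k\,p!)^{-1}\sum_{i<k}\big(\xi^{-1}\log(1+\xi Y_i/\sigma)\big)^p$. The equations
\begin{equation}
\beta(e_1-e_2)=\xi(e_2-e_3),\qquad\beta(e_2-e_3)=\xi(e_3-e_4)\label{explicit}
\end{equation}
define a moment estimator for which $\sqrt k(\hat\gamma-\gamma)$ has a centred normal limit.
\item[(c)] With $\rho$ running through the zeros of $D$ in $\HH$, counted with multiplicity,
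\[
V^*=(1+\gamma)^2\,m\prod_\rho\Big|\frac\rho{1-\rho}\Big|^2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\tau:=\gamma/\beta<1$. Since $|c_j|^{-1/\beta}=C^{-1/\beta}j+O(1)$ for large $j$, we have $\nu(y)=C^{1/\beta}y^{-\tau}+R(y)$ on $(0,1]$ with $R$ bounded. From $D=z\hat\nu$ it follows that
\[
F(z):=\frac{(z-\tau)D(z)}{z^2}=\frac{C^{1/\beta}}z+\frac{z-\tau}z\,\hat R(z)
\]
is analytic in $\re z>0$, belongs to $H^2$ and does not vanish at $\tau$.

(a) Here $D$ has a pole at $\tau\in(1/2,1)$, where (\ref{zhang}) does not vanish. So $Af\notin L^2(0,1)$, and Lemmas 3 and 4(a) apply.

(b) The transform of $(-\log x)^p/p!$ is $z^{-p-1}$. The moment functions in (\ref{explicit}) therefore satisfy $\hat f_l(z)=\beta(z-1)(z-\tau)z^{-l-3}$. Their derivatives at $1$ are equal and nonzero, and their values at $1+\gamma$ differ, so the pair is regular. Finally $zD\hat f_l=\beta(z-1)z^{-l}F\in H^2$, and Lemma 4(b) applies.

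(c) The function $\Theta$ is the inner factor of $F$. As $F$ is analytic across $\re z=1/2$, its singular measure has no mass on that line (\cite{Garnett}, Section II.6). As $xF(x)\to\nu(1)\ge1$ for real $x\to\infty$, there is no factor $e^{-cz}$ either. So $\Theta$ is a Blaschke product. Its factor $(z-\rho)/(z+\bar\rho-1)$ has modulus $|1-\rho|/|\rho|$ at $z=1$.\qed
\end{proof}

\begin{corollary}
Let the Standing Assumptions hold with $c_j=(j+1)^{-\beta}$, and put $a:=\beta/\gamma>1$. Then
\begin{equation}
V^*=(1+\gamma)^2\,\zeta(a)\prod_{\zeta(\rho)=0,\ \re\rho>a/2}\Big|\frac\rho{a-\rho}\Big|^2,\label{zeta}
\end{equation}
and the product lies between $1$ and $1+10^{-11}$. For any fixed $\gamma\ge1/2$, the Riemann hypothesis is equivalent to the statement that $V^*=(1+\gamma)^2m$ for all $\beta>\gamma$.
\end{corollary}

\begin{proof}
Here $D(z)=\zeta(az)$, so (\ref{zeta}) is Corollary 1(c). A zero $\rho=x+it$ with $a/2<x<1$ contributes the factor
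\[
1+\frac{a(2x-a)}{|a-\rho|^2}\in\big(1,\,1+t^{-2}\big].
\]
For $\gamma\ge1/2$ the summability in (A.3) allows every $a>1$, and the equivalence follows.

By Platt \& Trudgian \cite{PT}, all zeros off the critical line in the critical strip have $|t|>t_0:=3\cdot10^{12}$. For $t\ge t_0$ there are at most $t\log t/(2\pi)$ zeros with imaginary part in $(0,t]$ \cite{Rosser}. By partial summation, the logarithm of the product is at most $2(1+\log t_0)/(\pi t_0)<7\cdot10^{-12}$.\qed
\end{proof}

A logarithmic factor in the coefficients destroys the rate, even if it makes them smaller.

\begin{corollary}
Let the Standing Assumptions hold, with $c_j$ proportional to $(j+2)^{-\beta}(\log(j+2))^\kappa$, where $\gamma<\beta<2\gamma$ and $\kappa\ne0$. Then $\sqrt k\,|T(Q_n^X)-\gamma|\overset P\to\infty$ for every smooth $T$.
\end{corollary}

\begin{proof}
Put $w:=\beta z/\gamma-1$ and $q:=\kappa z/\gamma$. Up to an entire factor without zeros, $D(z)$ equals $\sum_{j\ge2}j^{-1-w}(\log j)^q$. This sum differs by a function analytic in $\re z>0$ from
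\[
\int_e^\infty x^{-1-w}(\log x)^q\,dx=\Gamma(1+q)\,w^{-1-q}-\sum_{l\ge0}\frac{(-w)^l}{l!\,(1+q+l)}.
\]
The gamma factor and the last series are meromorphic in $z$. Suppose that $D$ were meromorphic near $z=\gamma/\beta\in\HH$, where $w=0$. Then so would be $w^{-q}$, its logarithmic derivative, and hence $\log w$. This is false, so Theorem 1(a) applies.\qed
\end{proof}

\section{Concluding remarks and outlook}

The nearly optimal equations of Theorem 1 depend on $\gamma$, as does the optimal choice $r=-\gamma$ for independent data. The equations (\ref{explicit}) do not, but they use $\beta$. Within the smooth class this cannot be avoided. By the proof of Corollary 1(a), $\sqrt k$-consistency requires $\hat f(\gamma/\beta)=0$, so a fixed smooth estimator has this rate for at most countably many $\beta\in(\gamma,2\gamma)$. It would be useful to know what is lost when $\beta$ is estimated.

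The lower bounds concern smooth functionals of the upper order statistics. They do not cover procedures that use the time order or search for exact ratios between single observations. Also, (A.4) forces $k=o(\sqrt n)$, which keeps the clusters of large values apart. We have not treated larger $k$, and we have not determined the best rate in case (a) of the theorem.

Finally, recent preprints give zero-free half-planes for $\zeta$. The half-plane $\re z>7/8$ (see \cite{Liu} and the references there) makes the product in (\ref{zeta}) empty for $a\ge7/4$. According to \cite{Pavlenkov}, Section 6, Alp\"oge announced a proof of the Riemann hypothesis in November 2026. None of our proofs uses these works. Given that hypothesis, Corollary 2 says that for every pure power law, two moment equations in the sorted excesses come arbitrarily close to maximum likelihood on the innovations above the same threshold.

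\end{document}
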